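\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Open-end bin packing: the limits of greedy algorithms with sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the open-end bin packing problem Max-OEBP, the items of a bin other than a largest one must have total size below $1$. Epstein showed that First Fit Decreasing (FFD) has asymptotic approximation ratio $1+\frac1{q+1}$ when all sizes are strictly below $\frac1q$, and that for $q=1,2$ the ratio stays the same when items of size exactly $\frac1q$ are allowed. We prove that this extends to $q=3$, and we construct examples showing that it fails for every integer $q\geq4$.

We also treat sizes in $(0,\beta]$ for every rational $\beta<1$. Let $q=\lceil 1/\beta\rceil$ and $\gamma=1-(q-1)\beta$. We show that every Any Fit Decreasing algorithm, including FFD, has ratio $1+\frac1q-\min\{\gamma^2,\frac{\gamma}{2q}+\frac{\gamma^2}4\}\pm O(\gamma^3)$. For $\gamma\leq\frac2{3q+19}$ we determine the ratio exactly, in terms of two integer knapsack problems.
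\end{abstract}

\section{Introduction}
This work concerns the open-end bin packing problem called Max-OEBP. Items with rational sizes in $(0,1]$ are to be split into as few bins as possible. In every bin we single out one largest item, called its {\it head}, and the other items form its {\it body}. A bin is valid if its body has total size strictly below $1$. In the parametric case, all sizes lie in $(0,\beta]$ for a given $\beta$.

Epstein \cite{E21} analyzed the standard greedy algorithms for this problem. For Next Fit, Worst Fit, First Fit, and Next Fit Decreasing (NFD), she found tight bounds for every $\beta$. For First Fit Decreasing (FFD), the best of these algorithms, she settled $\beta=1$, $\beta=\frac12$, and sizes in an open interval $(0,\frac1q)$, and she noted that the other cases are harder. All the settled cases follow the single formula $1+\frac1{q+1}$. We find exactly how far this formula extends, and how much a sorted Any Fit algorithm can gain over NFD.

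\noindent{\bf Measures.}
Let $ALG(I)$ be the number of bins that an algorithm uses on input $I$, and let $OPT(I)$ be the minimum possible number. The asymptotic approximation ratio is the infimum of the values $R$ for which $ALG(I)-R\cdot OPT(I)$ is bounded from above by a constant. We use no other measure, so we simply call it the ratio.

\noindent{\bf Greedy algorithms with sorting.}
An {\it Any Fit Decreasing} (AFD) algorithm handles the items in non-increasing order of size, and it opens a bin only when the current item fits into no existing bin. The first item of each bin serves as its head. Hence an item fits exactly when its size plus the size of the current body is below $1$. FFD is the AFD algorithm that chooses the earliest bin into which the item fits. The sorted versions of Best Fit and Worst Fit are also AFD algorithms. NFD is not, since it only tries the most recent bin.

\noindent{\bf Literature review.}
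For classic bin packing, the ratio of FFD is $\frac{11}9$, and its parametric analysis goes back to Johnson \cite{J73,JDUGG}. Johnson conjectured a formula for sizes at most $\frac1m$. Csirik \cite{Cs93} showed that the true formula depends on the parity of $m$, and Xu \cite{Xu00} dealt with size bounds that are not reciprocals of integers. Open-end problems have been studied in several versions, with respect to online algorithms \cite{Zhang98,LDY01,YL03,BEL20} and approximation schemes \cite{LDY01,EL08}. Greedy algorithms for the version in which the smallest item of a bin is disregarded were analyzed by Lin, Yang, and Xu \cite{LYX10}.

For Max-OEBP, FFD has ratio $\frac32$ on sizes in $(0,1)$ \cite{O05}. Epstein \cite[Propositions 6--9]{E21} proved the following statements, where $q$ is a positive integer.
\begin{itemize}
\item NFD has ratio $1+\frac1{\lceil1/\beta\rceil}$ on sizes in $(0,\beta]$.
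\item FFD has ratio $1+\frac1{q+1}$ on sizes in $(0,\frac1q)$.
\item FFD has ratio $\frac32$ on sizes in $(0,1]$, and ratio $\frac43$ on sizes in $(0,\frac12]$.
\end{itemize}
For $\beta\in[\frac1q,\frac1{q-1})$, the second statement places the ratio of FFD between $1+\frac1{q+1}$ and $1+\frac1q$. Except for $\beta=\frac12$, we know of no sharper earlier bounds.

Our upper bounds use weight functions, as do those of \cite{E21}. Three ingredients come from the classic analysis of FFD \cite{J73,JDUGG}: cutting the input at the first item of the last bin, giving weight $\frac1j$ to items that are packed $j$ to a bin, and discounting weights when a bin must receive a further item.

\noindent{\bf Notation.}
Unless stated otherwise, $\beta\in(0,1)$ is rational, and
$$q=\Big\lceil\frac1\beta\Big\rceil\geq2\ ,\qquad \gamma=1-(q-1)\beta\ ,\qquad \lambda=\min\Big\{\gamma^2,\ \frac{\gamma}{2q}+\frac{\gamma^2}4\Big\}\ .$$
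The parameter $t$ of \cite{E21} equals $q-1$. The value $\gamma\in(0,\frac1q]$ is the gap left in a bin with $q$ items of size $\beta$. We fix an arbitrary AFD algorithm $ALG$ and denote its ratio on sizes in $(0,\beta]$ by $R(\beta)$. When a statement is specific to FFD, we write $R_{FFD}(\beta)$.

Items are identified with their sizes, and sets of items may contain equal sizes. For $j\geq2$, {\it class} $j$ is the interval $[\frac1j,\frac1{j-1})$, so $\beta$ is in class $q$. A {\it $j$-bin} is a bin of the algorithm whose head is in class $j$.

\noindent{\bf Structure of the paper and results.}
Section \ref{lower} contains the constructions, and Section \ref{upper} contains the general upper bound. Together they give, for every AFD algorithm,
$$1+\frac1q-\frac{\lambda}{(1-3\gamma)^2}\ \leq\ R(\beta)\ \leq\ 1+\frac1q-(1-\gamma)\lambda\ ,$$
where the left inequality assumes $\gamma<\frac13$ (Theorem \ref{general}). Thus the gain over NFD is $\lambda\pm O(\gamma^3)$, whatever rule is used to choose among the bins. The uncertainty in the ratio of FFD drops from order $1/q^2$ to $O(\gamma^3)$, which is $O(1/q^3)$. The two terms of $\lambda$ correspond to two kinds of bad inputs, and they cross at $\gamma=\frac2{3q}$.

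Section \ref{tight} contains two exact results. First, $R_{FFD}(\frac1q)=1+\frac1{q+1}$ holds if and only if $q\leq3$ (Theorem \ref{threshold}). For larger $q$, allowing the single additional size $\frac1q$ raises the ratio by $\frac1{4q^2}\pm O(\frac1{q^3})$. Second, we find $R(\beta)$ for every AFD algorithm whenever $\gamma\leq\frac2{3q+19}$ (Theorem \ref{exact}). The answer is given by two explicit knapsack problems rather than by a closed formula. This range covers a fraction of the interval $[\frac1q,\frac1{q-1})$ that tends to $\frac23$ as $q$ grows.

\section{Lower bounds for algorithms with sorting}\label{lower}
We begin with a property of AFD packings and a weight function. Both are used for the lower bounds and for the upper bounds.

\begin{lemma}\label{structure}
Every $j$-bin other than the last $j$-bin contains exactly $j$ items, all of class $j$, at the time when the next $j$-bin is opened.
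\end{lemma}
\begin{proof}
By the sorted order, all its items at that time are of class $j$. Any $j$ such items have total size at least $1$, so the bin has at most $j$ items. Any $j-1$ such items have total size below $1$. So if the bin had fewer than $j$ items, the head of the next $j$-bin would fit into it.
\end{proof}

We call these bins {\it regular}. The first $j$ items of a regular $j$-bin are its {\it principal} items, and any later items are its {\it fillers}.

Let $\theta\in(0,\beta]$ be a rational number of class $k$, and consider sizes in $[\theta,\beta]$. An item $x$ of class $j$ is {\it heavy} if $(j-1)x\geq1-\theta$, and otherwise it is {\it light}. All items of class $k$ are heavy. An item of class $j$ is heavy exactly when its size is at least $y_j$, where
$$y_k=\theta\ ,\qquad y_j=\frac{1-\theta}{j-1}\ \ \mbox{ for } j<k\ .$$
Note that $y_j$ is in class $j$. For an item $x$ of class $j$, let
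$$w(x)=\begin{cases}\frac1j & \mbox{if $x$ is heavy,}\\[1mm] \frac1j\cdot(1-\frac1k) & \mbox{if $x$ is light.}\end{cases}$$
For $j<k$ we have $\frac1j(1-\frac1k)\geq\frac1{j+1}$. Hence $w$ is non-decreasing, and every weight is at least $\frac1k$. Every item of class $j$ satisfies $(j-1)x<1$, and a light one satisfies $(j-1)x<1-\frac1k$. Therefore
\begin{equation}\label{density}
(1-x)x\ \leq\ \Big(1-\frac1j\Big)x\ \leq\ w(x)\ \leq\ x\ .
\end{equation}
If the principal items of a regular bin are heavy, its body already has size at least $1-\theta$. Such a bin has no fillers, and its weight is exactly $1$. By (\ref{density}), every valid bin has weight below $2$.

\subsection{Constructions for an arbitrary parameter}
For $\theta\in[\gamma,\beta]$ we have $y_q\leq\beta$, and we define the knapsack value
\begin{equation}\label{knap}
P(\theta)=\max\Big\{\sum_{j=q}^k\frac{n_j}j\ :\ \sum_{j=q}^k n_jy_j<1,\ \ n_q,\ldots,n_k\in\mathbb{Z}_{\geq0}\Big\}\ .
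\end{equation}

\begin{lemma}\label{lowP}
For every rational $\theta\in[\gamma,\beta]$, it holds that $R(\beta)\geq\frac1q+P(\theta)$.
\end{lemma}
\begin{proof}
Take an optimal solution of (\ref{knap}). The input consists of $N$ copies of the valid bin whose head is $\beta$ and whose body has $n_j$ items of size $y_j$ for each $j$. All items are heavy, since $(q-1)\beta=1-\gamma\geq1-\theta$. So every regular bin of the algorithm has weight $1$. There are at most $k$ other bins, each of weight below $2$. The algorithm therefore uses at least $N(\frac1q+P(\theta))-k$ bins, while $OPT\leq N$.
\end{proof}

We now need bodies of large weight. For $\theta=\frac1K$, the obvious body consists of $K-1$ items of size $\theta$, and its weight falls short of $1$ by $\frac1K$. Mixing three classes reduces the shortfall to about $\frac1{K^2}$.

\begin{lemma}\label{body}
Let $K\geq5$ be an integer and let $\theta=\frac1K$. There is a set $B_K$ of items of sizes $y_{K-2}$, $y_{K-1}$, and $y_K$, with total size below $1$ and weight at least $1-d_K$, where
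$$d_K=\frac{K+1}{K(K-1)(K-2)}\leq\frac1{(K-2)^2}\ .$$
\end{lemma}
\begin{proof}
We have $y_{K-2}=\theta(1+\frac2{K-3})$ and $y_{K-1}=\theta(1+\frac1{K-2})$. Let $b=1$ if $K$ is even and $b=2$ if $K$ is odd. Take $\frac{K-3-b}2$ items of size $y_{K-2}$, $b$ items of size $y_{K-1}$, and $\frac{K+1-b}2$ items of size $\theta$. These are $K-1$ items, and their total size is
$$\theta\Big(K-1+\frac{K-3-b}{K-3}+\frac b{K-2}\Big)<\theta K=1\ .$$
Their weight is $\frac{K-3-b}{2(K-2)}+\frac b{K-1}+\frac{K+1-b}{2K}$. This equals $1-\frac1{(K-1)(K-2)}\geq1-d_K$ for $b=1$, and it equals $1-d_K$ for $b=2$. The bound on $d_K$ follows from $(K+1)(K-2)\leq K(K-1)$.
\end{proof}

For $K\geq q+3$ and $N$ divisible by $q$, let $I_{K,N}$ consist of $N$ items of size $\beta$ and $N$ copies of $B_K$. The items of $B_K$ are smaller than $\frac1q$. So the algorithm first creates $\frac Nq$ bins with $q$ items of size $\beta$ each, and these are all its $q$-bins.

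\begin{lemma}\label{construction}
Let $K\geq q+3$. Suppose that on the inputs $I_{K,N}$, every $q$-bin receives at most $m$ further items. Then
$$R(\beta)\geq1+\frac1q-\frac m{q(K-2)}-d_K\ .$$
The assumption holds in particular if $\frac{m+1}K\geq\gamma$.
\end{lemma}
\begin{proof}
Use the weights defined by $\theta=\frac1K$. Every item of $B_K$ has weight at most $\frac1{K-2}$. So the items outside the $q$-bins have total weight at least $N(1-d_K)-\frac{Nm}{q(K-2)}$. These items are heavy and belong to three classes. Hence each of their bins has weight $1$, except for at most three bins of weight below $2$. Adding the $q$-bins gives
$$ALG(I_{K,N})\geq\frac Nq+N(1-d_K)-\frac{Nm}{q(K-2)}-3\ ,$$
while $OPT(I_{K,N})\leq N$. The last claim holds since the items added to a $q$-bin have total size below $\gamma$, and each has size at least $\frac1K$.
\end{proof}

\begin{lemma}\label{lowgeneral}
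If $\gamma<\frac13$, then $R(\beta)\geq1+\frac1q-\frac\lambda{(1-3\gamma)^2}$.
\end{lemma}
\begin{proof}
Let $\Delta=1+\frac1q-R(\beta)$. We first check that the bound $R(\beta)\geq1+\frac1{q+1}$, known for FFD \cite{E21}, holds for every AFD algorithm. For large $K$, the size bound $\frac1q(1-\frac1K)<\beta$ is in class $q+1$, and its gap is $\frac1K$. Apply Lemma \ref{construction} to it with $m=0$, and let $K$ grow. This gives the bound, so $\Delta\leq\frac1{q(q+1)}$.

It follows that for all integers $K\geq3$ and $m\geq0$ with $\frac{m+1}K\geq\gamma$,
\begin{equation}\label{delta}
\Delta\leq\frac m{q(K-2)}+\frac1{(K-2)^2}\ .
\end{equation}
Indeed, for $K\geq q+3$ this is Lemma \ref{construction}, and otherwise $\frac1{q(q+1)}\leq\frac1{(K-2)^2}$.

First take $m=0$ and $K=\lfloor\frac1\gamma\rfloor$. Then $\frac1{K-2}\leq\frac\gamma{1-3\gamma}$, so $\Delta\leq\gamma^2/(1-3\gamma)^2$. Next take $m=1$ and $K=\lfloor\frac2\gamma\rfloor$. Then $\frac1{K-2}\leq\frac{\gamma/2}{1-3\gamma}$, so $\Delta\leq(\frac\gamma{2q}+\frac{\gamma^2}4)/(1-3\gamma)^2$.
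\end{proof}

\subsection{Reciprocals of integers}
For $\beta=\frac1q$ we have $\gamma=\frac1q$ and $\lambda=\frac3{4q^2}$. So Lemma \ref{lowgeneral} already gives a ratio above $1+\frac1{q+1}=1+\frac1q-\frac1{q(q+1)}$ when $q$ is large. Smaller values of $q$ need more careful examples.

\begin{lemma}\label{counter}
For every integer $q\geq4$, it holds that $R(\frac1q)>1+\frac1{q+1}$.
\end{lemma}
\begin{proof}
{\it The case $q\geq6$.} Let $K=3q+1$ and $y=y_{K-2}=\frac{3q}{(3q+1)(3q-2)}$. Then $2y<\frac1q$, and
$$2y+\frac1K=\frac{9q-2}{9q^2-3q-2}>\frac1q\ .$$
The input $I_{K,N}$ has at least $N$ items of size $y$, and they directly follow the items of size $\frac1q$. So every $q$-bin receives two of them, and nothing fits into it afterwards. Thus Lemma \ref{construction} applies with $m=2$. Since $d_K=\frac{3q+2}{3(3q+1)}\cdot\frac1{q(3q-1)}\leq\frac{0.4}{q(3q-1)}$, we get
$$R\Big(\frac1q\Big)\geq1+\frac1q-\frac{2.4}{q(3q-1)}\ .$$
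This proves the claim, as $2.4(q+1)<3q-1$ for $q\geq6$.

\medskip
\noindent{\it The case $q=4$.} Let $N$ be divisible by $440$. The input consists of the items of the following $4N$ bins, each with a head of size $\frac14$. The entries are the numbers of items of each size in the body.
$$\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cccc|c}
\mbox{number of bins} & \frac7{44} & \frac{10}{77} & \frac{10}{99} & \frac1{11} & \mbox{size of the body}\\ \hline
3N & 0&1&5&4& \frac{692}{693}\\
N & 1&0&2&7& \frac{395}{396}
\end{array}$$
The algorithm creates $N$ bins with four items of size $\frac14$, and it adds one item of size $\frac7{44}$ to each. It then packs the $3N$ items of size $\frac{10}{77}$ eight to a bin, the $17N$ items of size $\frac{10}{99}$ ten to a bin, and the $19N$ items of size $\frac1{11}$ eleven to a bin. Each of these bins has a body of size exactly $\frac{10}{11}$, so no later item fits into it. Hence
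$$R\Big(\frac14\Big)\geq\frac14\Big(1+\frac38+\frac{17}{10}+\frac{19}{11}\Big)=\frac{2113}{1760}>\frac{2112}{1760}=\frac65\ .$$

\noindent{\it The case $q=5$.} Let $N$ be divisible by $510$. We use the following $5N$ bins, each with a head of size $\frac15$.
$$\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cccc|c}
\mbox{number of bins} & \frac6{85} & \frac8{119} & \frac{16}{255} & \frac1{17} & \mbox{size of the body}\\ \hline
4N & 0&6&2&8& \frac{1784}{1785}\\
N & 2&4&0&10& \frac{594}{595}
\end{array}$$
The algorithm creates $N$ bins with five items of size $\frac15$, and it adds two items of size $\frac6{85}$ to each. The $28N$, $8N$, and $42N$ items of the three remaining sizes are packed $15$, $16$, and $17$ to a bin, respectively. Every body has size exactly $\frac{16}{17}$, so again no later item fits. Hence
$$R\Big(\frac15\Big)\geq\frac15\Big(1+\frac{28}{15}+\frac8{16}+\frac{42}{17}\Big)=\frac{2977}{2550}>\frac{2975}{2550}=\frac76\ ,$$
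as required.
\end{proof}

\section{An upper bound for an arbitrary parameter}\label{upper}
Consider an input and its AFD packing. Delete all items that were packed after the head of the last bin. The number of bins does not change, and the optimal cost does not increase. Let $I$ be the remaining input, let $\theta$ be the size of its last item, and let $k$ be the class of $\theta$. Now all sizes are in $[\theta,\beta]$, and every bin except the last has a body of size at least $1-\theta$. We use the weight function $w$ defined by this $\theta$.

If $k=q$, no valid bin has more than $q$ items, and the packing is optimal by Lemma \ref{structure}. In all upper bound proofs we therefore assume $k>q$, so that $k\geq3$.

The {\it deficit} of a bin of weight $a$ is $\max\{0,1-a\}$.

\begin{lemma}\label{deficit}
The deficits of the bins of the algorithm sum to at most $5$.
\end{lemma}
\begin{proof}
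Consider a regular $j$-bin. If all its principal items are heavy, its weight is $1$. If all of them are light, their weight is $1-\frac1k$, and those in the body have total size below $1-\theta$. The bin then has a filler, of weight at least $\frac1k$, so it has no deficit. By Lemma \ref{structure} and the sorted order, at most one regular $j$-bin has both heavy and light principal items. Thus at most two $j$-bins have a positive deficit.

A $j$-bin that is not the last bin of the packing has total size at least $\frac1j+1-\theta$. By (\ref{density}), its weight is at least $(1-\frac1j)(1+\frac1j-\theta)\geq1-\frac1{j^2}-\theta$. Since $(k-1)\theta<1$, the deficits sum to at most $1+2\sum_{j=2}^k(\frac1{j^2}+\theta)\leq5$.
\end{proof}

The next lemma bounds the weight of a body in an optimal solution. It shows that the sets $B_K$ are close to the best possible.

\begin{lemma}\label{loss}
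Let $B$ be a set of items with sizes in $[\theta,\beta]$ and total size below $1$. Let $D=1-w(B)$ and $\eta=\theta-\frac1k$.
\begin{enumerate}
\item[(a)] If $B$ has a light item, then $D\geq\frac2{k^2}$.
\item[(b)] If all items of $B$ are heavy and have classes at most $k'$, where $3\leq k'\leq k$, then $D\geq\frac1{k'(k'-2)}$.
\item[(c)] If all items of $B$ are heavy and $k\geq6$, then $D\geq\min\{\frac1{(k-1)(k-3)},\ \frac1{k(k-2)}+\frac\eta2\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ have $n$ items, of which $z$ are in class $k$. We have $n\leq k-1$, and $n\leq k-2$ if $z=0$. Also, $0\leq(k-1)\eta<\frac1k$.

\medskip
\noindent{\it Sets with a light item.} We claim that every item satisfies
$$(k-1)(x-w(x))\geq w(x)-\frac1k+c(x)\ ,$$
where $c(x)=(k-1)\eta$ for items of class $k$, $c(x)=-\eta$ for other heavy items, and $c(x)=\frac1k$ for light items. For class $k$ this is the inequality $x\geq\theta$. A heavy item of class $j<k$ has $x-w(x)\geq y_j-\frac1j=\frac{1/j-\theta}{j-1}\geq\frac{w(x)-\theta}{k-1}$. A light item of class $j$ has $x-w(x)\geq\frac1{kj}=\frac{w(x)}{k-1}$.

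Since $D\geq\sum_{x\in B}(x-w(x))$, summing over $B$ gives
$$kD\geq1-\frac nk+\sum_{x\in B}c(x)\ .$$
If $z\geq1$, the term of one item of class $k$ covers all negative terms. The last sum is then at least $\frac1k$, and $1-\frac nk\geq\frac1k$. If $z=0$, the term of one light item covers all negative terms, and $1-\frac nk\geq\frac2k$. In both cases $kD\geq\frac2k$, which proves (a).

\medskip
\noindent{\it Heavy sets with $z\geq1$.} Let $n_j$ be the number of items of class $j$, let $r=k-n\geq1$, and define
$$E=\sum_{j<k}n_j(k-j)\ ,\qquad U=\sum_{j<k}n_j\frac{k-j}{j-1}\ ,\qquad G=\sum_{j<k}n_j\frac{k-j}j\ .$$
Then $k\cdot w(B)=n+G$, so $kD=r-G$. The bound on the total size gives $z\theta+(1-\theta)\sum_{j<k}\frac{n_j}{j-1}<1$. Since $(k-1)\sum_{j<k}\frac{n_j}{j-1}=n-z+U$, we obtain
\begin{equation}\label{U}
U<\frac{(k-1)(1-z\theta)}{1-\theta}-n+z=r-(z-1)\frac{k\eta}{1-\theta}\leq r-(z-1)k\eta\ .
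\end{equation}

Suppose that $r\geq2$. From $G\leq\frac{k-2}{k-1}U$ and $U<r$ we get $D\geq\frac2{k(k-1)}$. This is at least $\frac1{k(k-2)}$, and for $k\geq6$ it is at least $\frac1{(k-1)(k-3)}$.

Suppose that $r=1$. Then $E\leq(k-2)U<k-2$, and as $E$ is an integer, $E\leq k-3$. Since $E\geq n-z=k-1-z$, we have $z\geq2$, and (\ref{U}) gives $U<1-k\eta$. By the Cauchy--Schwarz inequality, $\frac{(k-2)^2}j\leq1+\frac{(k-3)^2}{j-1}$. Therefore
\begin{equation}\label{G}
G\leq\frac{E+(k-3)^2U}{(k-2)^2}\leq\frac{k-3}{k-2}-\Big(\frac{k-3}{k-2}\Big)^2k\eta\ ,
\end{equation}
and $D\geq\frac1{k(k-2)}+(\frac{k-3}{k-2})^2\eta$. The coefficient of $\eta$ exceeds $\frac12$ for $k\geq6$. This proves (b) and (c) when $z\geq1$.

\medskip
\noindent{\it Heavy sets with $z=0$.} If $B$ has at most one item, then $D\geq\frac12$, which suffices. Otherwise, the largest index $i$ of a class in $B$ satisfies $3\leq i<k$. Replace $\theta$ by $\frac1i>\theta$. All items remain heavy and keep their weights. The previous case used only that the class of $\theta$ is at least $3$, so it gives $D\geq\frac1{i(i-2)}$. This implies both (b) and (c).
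\end{proof}

Call $L\geq0$ {\it admissible} if every set of items with sizes in $[\theta,\beta]$ and total size below $1$ has weight at most $1-L$. By Lemma \ref{loss}, the value $\frac1{k(k-1)}$ is admissible, and so is $\frac1{k(k-2)}$ when $k\geq4$. No head has weight above $\frac1q$. Hence Lemma \ref{deficit} gives, for every admissible $L$,
\begin{equation}\label{basic}
ALG(I)\leq\Big(1+\frac1q-L\Big)OPT(I)+5\ .
\end{equation}

If $\theta<\gamma$, more is true. The principal items in the body of a regular $q$-bin have total size at most $1-\gamma$. So the bin has fillers, and their total size is at least $\gamma-\theta$. This lets us lower the weight of class $q$.

\begin{lemma}\label{account}
Let $L$ be admissible, let $u(x)=\max\{w(x),x-L\}$, and let $\frac1k\leq F\leq\frac1{q+1}$. Suppose that in every regular $q$-bin, with at most one exception, the fillers have total $u$-weight at least $F$. Then
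$$ALG(I)\leq\Big(1+\frac1q-\frac Fq-L\Big)OPT(I)+7\ .$$
\end{lemma}
\begin{proof}
Let $h=\frac{1-F}q$, so that $h\geq\frac1{q+1}\geq F$. We use the weights $v(x)=\min\{h,u(x)\}$, which satisfy $v(x)\leq x$.

Consider a bin of an optimal solution. If some item of its body has $v(x)>w(x)$, then this item has $v(x)\leq x-L$, and the body has $v$-weight at most $1-L$. Otherwise the same bound holds because $L$ is admissible. So the bin has $v$-weight at most $1-L+h$.

Now consider the algorithm. Items outside class $q$ have $w(x)\leq\frac1{q+1}\leq h$, and hence $v(x)\geq w(x)$. By Lemma \ref{deficit}, the bins that are not $q$-bins have total deficit at most $5$ with respect to $v$. Items of class $q$ have $w(x)\geq\frac1q(1-\frac1k)\geq h$, and hence $v(x)=h$. Since $h\geq F$, a set of $u$-weight at least $F$ also has $v$-weight at least $F$. So all but at most two $q$-bins have $v$-weight at least $qh+F=1$. The total $v$-weight is therefore at least $ALG(I)-7$.
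\end{proof}

\begin{lemma}\label{upgeneral}
It holds that $ALG(I)\leq(1+\frac1q-(1-\gamma)\mu)\,OPT(I)+7$, where $\mu=\gamma^2$ if $\theta\geq\gamma$, and $\mu=\frac\gamma{2q}+\frac{\gamma^2}4$ if $\theta<\gamma$.
\end{lemma}
\begin{proof}
Let $L=\frac1{k(k-1)}$. Since $\theta<\frac1{k-1}$, we have $L\geq\frac{\theta^2}{1+\theta}$. If $\theta\geq\gamma$, then $L\geq\frac{\gamma^2}{1+\gamma}\geq(1-\gamma)\gamma^2$, and the claim follows from (\ref{basic}).

Let $\theta<\gamma$, and let $F=\max\{\frac1k,(1-\gamma)(\gamma-\theta)\}$. We have $F\leq\frac1{q+1}$, because $k>q$ and $(1-\gamma)\gamma\leq\frac\gamma{1+\gamma}\leq\frac1{q+1}$. Consider the fillers of a regular $q$-bin. There is at least one, so their $w$-weight is at least $\frac1k$. If none exceeds $\gamma$, their $w$-weight is at least $(1-\gamma)(\gamma-\theta)$ by (\ref{density}). Otherwise it is at least $w(\gamma)\geq(1-\gamma)\gamma$. As $u\geq w$, Lemma \ref{account} applies.

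We have $\frac1k=w(\theta)\geq(1-\gamma)\theta$ and $L\geq(1-\gamma)\theta^2$. Hence
$$\frac Fq+L\geq(1-\gamma)\Big(\frac{\max\{\theta,\gamma-\theta\}}q+\theta^2\Big)\ .$$
The second factor decreases for $\theta\leq\frac\gamma2$, since $\gamma\leq\frac1q$, and it increases afterwards. Its minimum is $\frac\gamma{2q}+\frac{\gamma^2}4$.
\end{proof}

Lemmas \ref{lowgeneral} and \ref{upgeneral}, together with $\lambda\leq\gamma^2$, give our general result.

\begin{theorem}\label{general}
For every AFD algorithm and every rational $\beta\in(0,1)$, it holds that $R(\beta)\leq1+\frac1q-(1-\gamma)\lambda$. If $\gamma<\frac13$, then also $R(\beta)\geq1+\frac1q-\frac\lambda{(1-3\gamma)^2}$. In particular, $R(\beta)=1+\frac1q-\lambda\pm O(\gamma^3)$, where the hidden constant is absolute.
\end{theorem}

\section{Tight bounds}\label{tight}
We keep the setting of Section \ref{upper}, including the meaning of $I$, $\theta$, $k$, and $\eta$.

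\subsection{FFD with items of size at most one third}
Lemma \ref{counter} and the results of \cite{E21} leave only $q=3$ undecided. For this value, $\lambda=\frac3{4q^2}$ is exactly equal to $\frac1{q(q+1)}$, so we cannot afford the factor $1-\gamma$ of Theorem \ref{general}.

\begin{lemma}\label{third}
It holds that $R_{FFD}(\frac13)\leq\frac54$.
\end{lemma}
\begin{proof}
Here $q=3$, $\gamma=\frac13$, and $k\geq4$. The fillers of every regular $3$-bin have total size at least $\frac13-\theta>0$. We will choose an admissible $L$ such that their $u$-weight is at least $\frac14-3L$, in all such bins but at most one. Their $u$-weight is always at least $\frac1k$. So Lemma \ref{account} applies with $F=\max\{\frac1k,\frac14-3L\}$, and it gives $FFD(I)\leq\frac54OPT(I)+7$.

\medskip
\noindent{\it Case 1: $k\leq6$.} Let $L=\frac1{k(k-2)}\geq\frac1{24}$. Then $\frac14-3L\leq\frac18<\frac1k$, and one filler is enough.

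\medskip
\noindent{\it Case 2: $k\geq13$.} Here $\theta<\frac1{12}$. Let $L=\theta^2$, which is admissible since $\theta^2<\frac1{k(k-2)}$. Every item has $u(x)\geq x-\theta^2\geq(1-\theta)x$. So the $u$-weight of the fillers is at least
$$(1-\theta)\Big(\frac13-\theta\Big)=\frac14-3\theta^2+\frac{(1-4\theta)(1-12\theta)}{12}\geq\frac14-3L\ .$$

\noindent{\it Case 3: $7\leq k\leq12$.} Let $\sigma=\frac12(\theta-\frac1{12})$, and let
$$L=\max\Big\{\frac1{k(k-2)},\ \min\Big\{\frac1{36},\sigma\Big\}\Big\}\ .$$
We first show that $L$ is admissible. For $k=7$ we have $L=\frac1{35}=\frac1{k(k-2)}$. For $k\geq8$ we have $\frac1{(k-1)(k-3)}\leq\frac2{k^2}$. By parts (a) and (c) of Lemma \ref{loss}, it is then enough to verify that
$$\sigma\leq\frac1{k(k-2)}+\frac\eta2\qquad\mbox{and}\qquad\min\Big\{\frac1{36},\sigma\Big\}\leq\frac1{(k-1)(k-3)}\ .$$
The first inequality is equivalent to $(12-k)(k-2)\leq24$, which holds for $k\geq8$. The second holds for $k=8$ since $\frac1{36}<\frac1{35}$. For $k\geq9$ it follows from $\sigma<\frac{13-k}{24(k-1)}$ and $(13-k)(k-3)\leq24$.

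We now distinguish bins by their numbers of fillers. Three or more fillers have weight at least $\frac3k\geq\frac14$.

Suppose that there is a single filler, of size $x\geq\frac13-\theta$. If $L\geq\sigma$, then $u(x)\geq\frac13-\theta-L\geq\frac14-3L$. Otherwise $L\geq\frac1{36}$. As $\theta<\frac16$, we have $x\geq\frac{1-\theta}5=y_6$, and so $u(x)\geq\frac16\geq\frac14-3L$.

Finally, suppose that there are two fillers, $x_1\geq x_2$. For $k=12$ we have $L\geq\frac1{120}>\theta-\frac1{12}$, so their $u$-weight is at least $\frac13-\theta-2L\geq\frac14-3L$. For $k\leq11$ we have $L\geq\frac1{99}$, and hence $\frac14-3L<\frac29$. It remains to show that the two fillers weigh at least $\frac29$. This is immediate for $k\leq9$.

For $k\in\{10,11\}$ we have $\theta<\frac19$, so $x_1\geq\frac12(\frac13-\theta)\geq\frac{1-\theta}8=y_9$. If also $x_2\geq y_9$, each filler weighs at least $\frac19$. If $x_1\geq\frac16$, then $x_1>y_7$, and the fillers weigh at least $\frac17+\frac1{11}>\frac29$. This leaves the bins with $x_2<y_9\leq x_1<\frac16$, and we claim that there is at most one. Assume that there are two. The first filler of the later bin is packed before the second filler of the earlier bin, because it is larger. At that time, the body of the earlier bin has size below $\frac23+\frac16$. The item is smaller than $\frac16$, so it fits there, which contradicts the rule of FFD.
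\end{proof}

\begin{theorem}\label{threshold}
Let $q$ be a positive integer. The ratio of FFD for Max-OEBP with sizes in $(0,\frac1q]$ equals $1+\frac1{q+1}$ if and only if $q\leq3$. For $q\geq4$, every AFD algorithm has a strictly larger ratio, and
$$1+\frac1q-\frac3{4(q-1)^2}\ \leq\ R\Big(\frac1q\Big)\ \leq\ 1+\frac1q-\frac{3(q-1)}{4q^3}\ .$$
\end{theorem}
\begin{proof}
The cases $q=1,2$ and the lower bound for $q=3$ are from \cite{E21}. The upper bound for $q=3$ is Lemma \ref{third}, and the strict inequality for $q\geq4$ is Lemma \ref{counter}. The displayed bounds follow from (\ref{delta}) with $K=2q$ and $m=1$, and from Theorem \ref{general}.
\end{proof}

\subsection{The exact ratio for small gaps}
When $\gamma$ is small enough, the inputs of Lemma \ref{lowP} are the worst ones, and only two values of $\theta$ matter.

\begin{theorem}\label{exact}
Let $\beta\in(0,1)$ be rational and let $K=\lfloor\frac1\gamma\rfloor$. Assume that $K\geq\frac{3q}2+9$, which holds whenever $\gamma\leq\frac2{3q+19}$. Then every AFD algorithm has ratio
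$$R(\beta)=\frac1q+\max\Big\{P(\gamma),\ P\Big(\frac1K\Big)\Big\}\ .$$
\end{theorem}
\begin{proof}
Denote the maximum by $M$. The lower bound is Lemma \ref{lowP}. For the upper bound, note that $K\geq12$, and that $M\geq1-\frac1{(K-2)^2}$ by Lemma \ref{body}.

\medskip
\noindent{\it Inputs with $\theta<\gamma$.} We have $\frac1{K+1}<\gamma\leq\frac12$ and $\frac1{2q}\geq\frac3{4(K-9)}$. Therefore
\begin{align*}
(1-\gamma)\gamma\Big(\frac1{2q}+\frac\gamma4\Big)&\geq\frac K{(K+1)^2}\Big(\frac3{4(K-9)}+\frac1{4(K+1)}\Big)\\
&=\frac1{(K+1)^2}\Big(1+\frac{27}{4(K-9)}-\frac1{4(K+1)}\Big)\\
&\geq\frac1{(K+1)^2}\Big(1+\frac6{K-9}\Big)\ \geq\ \frac1{(K-2)^2}\ .
\end{align*}
The last step is equivalent to $6(K-2)^2\geq(6K-3)(K-9)$. By Lemma \ref{upgeneral}, $ALG(I)\leq(\frac1q+M)OPT(I)+7$.

\medskip
\noindent{\it Inputs with $\theta\geq\gamma$.} Here $k\leq K+1$. By (\ref{basic}), it is enough to show that every non-empty body $B$ has weight at most $M$. If $B$ has a light item, Lemma \ref{loss}(a) gives $w(B)\leq1-\frac2{(K+1)^2}\leq1-\frac1{(K-2)^2}\leq M$.

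Assume that all items of $B$ are heavy. Let $n_j$ count its items of class $j$, and let $i$ be the largest index with $n_i\geq1$. If $i\leq K-1$, Lemma \ref{loss}(b) with $k'=\min\{k,K-1\}$ gives $w(B)\leq1-\frac1{(K-1)(K-3)}\leq M$.

Otherwise, let $\theta'=\frac1K$ if $i=K$, and let $\theta'=\gamma$ if $i=K+1$. In both cases $\theta'$ is the smallest number of class $i$ that is at least $\gamma$. Let $S=\sum_{j<i}\frac{n_j}{j-1}$. We claim that
$$n_i\theta'+(1-\theta')S<1\ .$$
If $i<k$, then $\theta'=\frac1i>\theta$, and the left side is at most the total size of $B$. If $i=k$, then $\theta'\leq\theta$ and $n_i\theta+(1-\theta)S<1$. This forces $S<1\leq n_i$, so replacing $\theta$ by $\theta'$ does not increase the expression. By the claim, the numbers $n_j$ are feasible in (\ref{knap}) for $\theta'$, and $w(B)\leq P(\theta')\leq M$.
\end{proof}

For fixed $q$ and $K$, the formula takes only finitely many values. So in this range the ratio is a step function of $\beta$, unlike the ratio of First Fit, which is strictly increasing on $[\frac1q,\frac1{q-1})$ for $q\geq3$ \cite{E21}.

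As an example, let $\beta=\frac{11}{12}$, so that $q=2$ and $\gamma=\frac1K=\frac1{12}$. The solution $(n_9,n_{10},n_{11},n_{12})=(1,1,4,5)$ has size $\frac{4319}{4320}$ and weight $1-\frac{17}{1980}$. By the proof of Lemma \ref{loss}, and in particular by (\ref{G}), a better solution would need $z\geq1$, $r=1$, and $E=9$. The condition $U<1$ then excludes classes below $9$. It leaves only $n_9=0$ with $n_{10}\leq4$, and $n_9=1$ with $n_{10}\leq1$, and none of these is better. Hence $R(\frac{11}{12})=\frac{2953}{1980}$.

\section{Conclusion}
The formula that Epstein obtained for FFD at $\beta=1$ and $\beta=\frac12$ holds for exactly one more reciprocal, $\beta=\frac13$. For a general parameter, every AFD algorithm improves on NFD by $\lambda\pm O(\gamma^3)$, and for small gaps all these algorithms have exactly the same ratio. We have not found the exact ratio for larger gaps in general. The first open reciprocal is $\beta=\frac14$, where our lower bound is $\frac{2113}{1760}$. It would also be interesting to know whether two AFD algorithms can have different ratios for some $\beta<1$.

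\end{document}
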